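\documentclass[10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\unit}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\smax}{s_{\max}}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\bopt}{\beta_{\mathrm{opt}}}
\DeclareMathOperator{\Ex}{E}

\title{A Short Analysis of Randomized Second-Order Diffusion
in Heterogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study diffusion load balancing with indivisible tokens. The $n$ nodes of a
network of maximum degree $d$ exchange tokens with their neighbors, aiming at
loads proportional to their speeds. Akbari, Berenbrink, Els\"asser, and Kaaser
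bound the deviation of the optimally tuned second order scheme with randomized
rounding from its continuous version by
$O(d\log\smax\sqrt{\log n}/(1-\lambda)^{3/4})$, with high probability in any
given round. Here $\smax$ is the largest speed and $1-\lambda$ is the
eigenvalue gap.

We give a short and self-contained proof, which also removes the factor
$\log\smax$. It applies to arbitrary speeds under the standard (uniform or
degree-based) edge weights, and to arbitrary edge weights under bounded speeds.
Its core is one telescoping identity, applied to the Dirichlet form of the
network. We also show that some hypothesis of this kind is necessary: if both
weights and speeds are unrestricted, the bound is false.
\end{abstract}

\section{Introduction}

A parallel computation runs well only if every processor holds a share of the
work that matches its speed. Diffusion schemes approach this state by local
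exchanges in synchronous rounds. In the first order scheme (FOS), the flow over
an edge is proportional to the imbalance between its endpoints. The second
order scheme (SOS) adds a multiple of the previous flow, which can speed up
convergence considerably \cite{MGS98}.

If the work consists of indivisible tokens, the flows have to be rounded, and
SOS carries every rounding error into the later rounds. The resulting
\emph{deviation} is the largest difference, over all nodes, between the loads
of the discrete and the continuous process. The main theorem of Akbari,
Berenbrink, Els\"asser, and Kaaser \cite[Theorem~9]{ABEK} concerns SOS with
optimal parameter and randomized rounding. It states that a quantity called the
refined local divergence satisfies
\begin{equation}\label{eq:old1}
\Upsilon=O\bigl(\sqrt d\,\log\smax/(1-\lambda)^{3/4}\bigr),
\end{equation}
and that the deviation in any given round is w.h.p.\footnote{That is, with
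probability at least $1-n^{-\Omega(1)}$. We read $\log\smax$ as
$1+\log\smax$, so that the bounds make sense for $\smax=1$.}
\begin{equation}\label{eq:old2}
O\bigl(d\,\log\smax\sqrt{\log n}/(1-\lambda)^{3/4}\bigr).
\end{equation}
Their proof, the only one we know of, solves the second order recurrence for
three types of eigenvalues and bounds the trigonometric solutions. It then
subtracts the stationary part, cuts an infinite series at a time depending on
$\smax$, and estimates the two pieces separately.

In this paper all of these steps are replaced by one telescoping sum. The
quantity $\Upsilon$ is made of squared differences across edges, so we measure
vectors by the Dirichlet form, which is made of the same differences. The
transposed diffusion matrix is a self-adjoint contraction for this form, and the
size of a unit vector does not depend on the speeds. Hence the speeds drop out.

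We obtain \eqref{eq:old1} and \eqref{eq:old2} without the factor $\log\smax$
for arbitrary speeds and standard edge weights, which include every choice named
in \cite{ABEK}, and also for arbitrary weights and bounded speeds. The statement
in \cite{ABEK} puts no explicit condition on the weights. A separate example
shows that it fails if weights and speeds are both arbitrary.

\section{Models and Results}\label{sec:model}

\paragraph{Heterogeneous Networks}
Let $G=(V,E)$ be a connected graph on $n\ge2$ nodes. Node $i$ has neighborhood
$N(i)$, degree $d_i$, and speed $s_i\ge1$, and $d=\max_i d_i$. The edges carry
weights $\alpha_{i,j}=\alpha_{j,i}>0$, the smallest of which is $\amin$. Let
$S=\operatorname{diag}(s_1,\dots,s_n)$, and let $L$ be the weighted Laplacian,
$(Lf)(i)=\sum_{j\in N(i)}\alpha_{i,j}(f(i)-f(j))$. The diffusion matrix
\cite{EMP02} and its transpose are
\[
M=I-LS^{-1},\qquad P=I-S^{-1}L .
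\]
Since $SP$ is symmetric, $P$ has a basis of eigenvectors $v_1,\dots,v_n$ which
is orthonormal for the inner product $f^{\top}Sg$. The eigenvalues are
$1=\mu_1>\mu_2\ge\dots\ge\mu_n$, and $v_1$ is constant. Throughout we assume
that $\lambda=\max_{a\ge2}|\mu_a|<1$.

The weights and speeds enter our bounds through $\lambda$ and
\[
\rho=\min\Bigl\{\max_{k}L_{k,k}/\amin,\ 2d\smax\Bigr\}.
\]
We call the weights \emph{standard} if they are all equal, or if
$\alpha_{i,j}=c/(\max(d_i,d_j)+a)$ for some $c>0$ and $a\ge0$. This covers the
choices $1/(\gamma d)$ and $1/(\max(d_i,d_j)+1)$ of \cite{ABEK}. Standard
weights have $\rho\le d$ for all speeds. This is clear for equal weights, and in
the second case $L_{k,k}\le cd_k/(d_k+a)\le cd/(d+a)=d\amin$. If the speeds are
bounded, then $\rho=O(d)$ for all weights.

\paragraph{First and Second Order Diffusion}
Fix $\beta\in(0,2)$ and put $\sigma=\beta-1$. The continuous process has loads
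$x(t)$ at the start of round $t$, and it sends
\begin{equation}\label{eq:flow}
y_{i,j}(t)=\sigma y_{i,j}(t-1)
+\beta\alpha_{i,j}\Bigl(\frac{x_i(t)}{s_i}-\frac{x_j(t)}{s_j}\Bigr)
\end{equation}
from $i$ to $j$, so that $x_i(t+1)=x_i(t)-\sum_{j}y_{i,j}(t)$. In round $0$
the pair $(\beta,\sigma)$ is replaced by $(1,0)$. FOS is the case $\beta=1$. The
optimal parameter for SOS is $\bopt=2/(1+\omega)$, where
$\omega=\sqrt{1-\lambda^2}$ \cite{MGS98}.

\paragraph{Randomized Rounding}
The discrete process of \cite{ABEK} has integer loads $X(t)$ and integer flows
$Y_{i,j}(t)=-Y_{j,i}(t)$, with $X(0)=x(0)$. Loads may become negative. In round
$t$, inserting $X(t)$ and $Y(t-1)$ into the right side of \eqref{eq:flow} gives
the \emph{scheduled} flows $\hat Y_{i,j}(t)$. Let $p_{i,j}$ be the fractional
part of $\hat Y_{i,j}(t)$ if this flow is nonnegative, and $0$ otherwise. Node
$i$ takes $r_i=\lceil\sum_jp_{i,j}\rceil\le d$ \emph{excess tokens}. Each of
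them independently moves to the neighbor $j$ with probability $p_{i,j}/r_i$, and
stays at $i$ with the remaining probability. If $Z_{i,j}$ of them move to $j$,
then
\[
Y_{i,j}(t)=\lfloor\hat Y_{i,j}(t)\rfloor+Z_{i,j}
\quad\text{whenever }\hat Y_{i,j}(t)\ge0 .
\]
We write $z(t)=X(t)-x(t)$, so the deviation is $\|z(t)\|_\infty$.

\paragraph{Earlier Techniques}
Rabani, Sinclair, and Wanka \cite{RSW98} express the deviation of FOS as a sum
of propagated rounding errors. Discrete SOS is analyzed in the Euclidean norm in
\cite{EMS06}. The refined local divergence and the martingale over excess tokens
are due to Berenbrink et al.\ \cite{BCFFS11}, and \cite{ABEK} extends them to
SOS. Sauerwald and Sun \cite{SS12} bound the divergence of homogeneous FOS by a
potential function. Shiraga \cite{Shi18} uses the Dirichlet form to treat lazy
reversible first order chains. In our notation his bound gives
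$\Upsilon^2\le2\smax/\amin$.

Our Lemma~\ref{lem:potential} is a second order counterpart of these two
arguments. On a single eigenvector it amounts to the classical variance formula
for a second order autoregression. Mohammadi, Razaviyayn, and Jovanovi\'c
\cite[Theorem~1]{MRJ19} derive that formula for the heavy-ball method from a
Lyapunov equation. We do not claim the inequality as new. Our contribution is to
use it with the Dirichlet form as the underlying norm, which is what eliminates
the speeds.

\subsection{New Results}

\noindent\emph{Result I.} For $\beta=\bopt$ we show
$\Upsilon\le\sqrt{2\rho}/(1-\lambda)^{3/4}$. If the weights are standard or the
speeds are bounded, the deviation in any given round is therefore w.h.p.\
$O(d\sqrt{\log n}/(1-\lambda)^{3/4})$. The same proof gives a bound for every
$\beta\in(0,2)$, including FOS. It takes up Sections~\ref{sec:framework}
and~\ref{sec:sos}, and it uses only the spectral theorem and Azuma's inequality.

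\smallskip
\noindent\emph{Result II.} There are networks with $d\le3$ and nonstandard
weights on which, for $\beta=\bopt$, the deviation is
$\Omega(\sqrt{\smax}/(1-\lambda)^{3/4})$ with constant probability
(Section~\ref{sec:weights}). This explains the hypothesis of Result~I and plays
no part in its proof.

\section{General Framework}\label{sec:framework}

This section reduces the deviation to the refined local divergence. The
reduction is that of \cite{BCFFS11,ABEK}. We shorten it by subtracting two
recurrences and writing down the martingale differences explicitly.

\subsection{Deviation between Continuous and Discrete Schemes}

\begin{definition}[Refined local divergence]
For $w\in\R^n$ let
\begin{equation}\label{eq:u}
u_{-1}=0,\quad u_0=w,\quad u_{t+1}=\beta Pu_t-\sigma u_{t-1},
\end{equation}
and put
\[
\Upsilon(w)^2=\sum_{t=0}^\infty\sum_{i\in V}\max_{j\in N(i)}
\bigl(u_t(i)-u_t(j)\bigr)^2 .
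\]
We set $\Upsilon=\max_k\Upsilon(\unit_k)$, where $\unit_k$ is the $k$-th unit
vector.
\end{definition}

Let $\xi_i(t)=\sum_{j\in N(i)}(\hat Y_{i,j}(t)-Y_{i,j}(t))$ be the load that
node $i$ gains from the rounding in round $t$.

\begin{lemma}\label{lem:error}
For every rounding scheme, $w\in\R^n$, and $t\ge0$,
\[
w^{\top}z(t)=\sum_{\tau=0}^{t-1}u_{t-1-\tau}^{\top}\,\xi(\tau).
\]
\end{lemma}

\begin{proof}
For $t\ge1$, summing \eqref{eq:flow} over $j$ shows that the vector of scheduled
net outflows is $\sigma(X(t-1)-X(t))+\beta(I-M)X(t)$. Hence
$X(t+1)=\beta MX(t)-\sigma X(t-1)+\xi(t)$. The same holds for $x$ without the
term $\xi(t)$, so
\[
z(t+1)=\beta Mz(t)-\sigma z(t-1)+\xi(t),
\]
with $z(0)=0$ and $z(1)=\xi(0)$. By induction,
$z(t)=\sum_{\tau<t}Q(t-1-\tau)\xi(\tau)$, where $Q(-1)=0$, $Q(0)=I$, and
$Q(t+1)=\beta MQ(t)-\sigma Q(t-1)$. Since $Q(t)$ is a polynomial in $M$, we have
$Q(t)^{\top}w=u_t$.
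\end{proof}

For $w=\unit_k$ the lemma shows that $u_t(i)-u_t(j)$ is the effect on node $k$,
$t+1$ rounds later, of one extra token sent from $j$ to $i$. These effects are
the contributions of \cite[Definition~5]{ABEK}. Thus $\Upsilon$ is exactly the
quantity $\Upsilon^{\mathrm{SOS}}(G)$ of that paper.

\subsection{Framework for Randomized Schemes}

Azuma's inequality \cite{Azu67} states that a sum of martingale differences,
bounded in absolute value by constants $c_\ell$, exceeds
$a(\sum_\ell c_\ell^2)^{1/2}$ in absolute value with probability at most
$2e^{-a^2/2}$.

\begin{theorem}\label{thm:tail}
Under randomized rounding, for all $w\in\R^n$, $t\ge0$, and $a>0$,
\[
\Pr\bigl[\,|w^{\top}z(t)|>a\sqrt d\,\Upsilon(w)\bigr]\le2e^{-a^2/8}.
\]
\end{theorem}

\begin{proof}
Consider a round $\tau<t$ and write $u=u_{t-1-\tau}$. By the rounding rule,
\begin{equation}\label{eq:noise}
u^{\top}\xi(\tau)=\sum_{i\in V}\sum_{j\in N(i)}
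(Z_{i,j}-p_{i,j})\bigl(u(j)-u(i)\bigr).
\end{equation}
Add dummy tokens that do not move, so that each node has exactly $d$ excess
tokens. To a token of node $i$ that ends at node $J$ assign the value
$A=u(J)-u(i)$. Given the earlier rounds, $Z_{i,j}$ has mean $p_{i,j}$. So
\eqref{eq:noise} is the sum of $A-\Ex[A\mid\text{earlier rounds}]$ over the
tokens of round $\tau$.

These tokens move independently given the earlier rounds. Listing all tokens
round by round, Lemma~\ref{lem:error} therefore writes $w^{\top}z(t)$ as a sum
of martingale differences. The difference belonging to a token of node $i$ is at
most $2\max_{j\in N(i)}|u(j)-u(i)|$ in absolute value. The squares of these
bounds add up to at most $4d\,\Upsilon(w)^2$, and Azuma's inequality gives the
claim.
\end{proof}

\section{Second Order Diffusion Processes}\label{sec:sos}

\begin{theorem}\label{thm:main}
For every network as in Section~\ref{sec:model}, every initial load, and every
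$\beta\in(0,2)$ the following holds.
\begin{enumerate}
\item[(1)] The refined local divergence satisfies
\[
\Upsilon^2\le\frac{2\rho}{\beta(2-\beta)(1-\lambda^2)} .
\]
For $\beta=\bopt$ we have $\Upsilon\le\sqrt{2\rho}/(1-\lambda)^{3/4}$.
\item[(2)] For every round $t$ and every $c>0$, with probability at least
$1-2n^{-c}$,
\[
\|z(t)\|_\infty\le\Upsilon\sqrt{8(c+1)\,d\ln n}.
\]
\end{enumerate}
In particular, let $\beta=\bopt$, and let the weights be standard or the speeds
be bounded. Then $\Upsilon=O(\sqrt d/(1-\lambda)^{3/4})$, and the deviation in
round $t$ is w.h.p.
\[
O\Bigl(\frac{d\sqrt{\log n}}{(1-\lambda)^{3/4}}\Bigr).
\]
\end{theorem}

The proof rests on one lemma.

\begin{lemma}\label{lem:potential}
Let $\langle\cdot,\cdot\rangle$ be a symmetric positive semidefinite bilinear
form on $\R^n$ with seminorm $\|\cdot\|$. Suppose that
$\langle Pf,g\rangle=\langle f,Pg\rangle$ and $\|Pf\|\le\|f\|$ for all $f,g$.
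Then the sequence \eqref{eq:u} satisfies
\[
\sum_{t=0}^\infty\bigl(\|u_t\|^2-\|Pu_t\|^2\bigr)
\le\frac{\|w\|^2}{1-\sigma^2}.
\]
\end{lemma}

\begin{proof}
Let $D_t=\|u_t\|^2-\|Pu_t\|^2\ge0$ and consider the potential
\[
\Phi_t=\|u_t\|^2-2\sigma\langle Pu_t,u_{t-1}\rangle+\sigma^2\|u_{t-1}\|^2 .
\]
Completing the square in two ways gives
\begin{align*}
\Phi_t&=\|Pu_t-\sigma u_{t-1}\|^2+D_t,\\
\Phi_{t+1}&=\|u_{t+1}-\sigma Pu_t\|^2+\sigma^2D_t .
\end{align*}
Since $\beta=1+\sigma$, the recurrence \eqref{eq:u} says precisely that
$u_{t+1}-\sigma Pu_t=Pu_t-\sigma u_{t-1}$. Hence
$\Phi_t-\Phi_{t+1}=(1-\sigma^2)D_t$. Now sum over $t$, using $\Phi_0=\|w\|^2$
and $\Phi_t\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $f=\sum_ac_av_a$ consider the Dirichlet form
$f^{\top}Lf=f^{\top}S(I-P)f$ and the variance,
\begin{align*}
\|f\|_L^2&=\sum_{\{i,j\}\in E}\!\alpha_{i,j}(f(i)-f(j))^2
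=\sum_{a\ge2}(1-\mu_a)c_a^2,\\
\|f\|_S^2&=\min_{b\in\R}\sum_{i\in V}s_i(f(i)-b)^2=\sum_{a\ge2}c_a^2 .
\end{align*}
(The second is needed only for nonstandard weights.) The matrix $P$ multiplies
$c_a$ by $\mu_a$. So for both forms it is self-adjoint and satisfies
$\|Pf\|\le\lambda\|f\|$, and Lemma~\ref{lem:potential} yields
\[
\sum_{t=0}^\infty\|u_t\|^2\le\frac{\|w\|^2}{(1-\sigma^2)(1-\lambda^2)} .
\]
From $\alpha_{i,j}\ge\amin$, and from $s_i\ge1$ together with
$(f(i)-f(j))^2\le2(f(i)-b)^2+2(f(j)-b)^2$, we get
\begin{align}
\sum_{i\in V}\max_{j\in N(i)}&(f(i)-f(j))^2
\le2\sum_{\{i,j\}\in E}(f(i)-f(j))^2\notag\\
&\le2\min\bigl\{\|f\|_L^2/\amin,\ 2d\|f\|_S^2\bigr\}.\label{eq:edges}
\end{align}
Consequently,
\begin{equation}\label{eq:ups}
\Upsilon(w)^2\le
\frac{2\min\{\|w\|_L^2/\amin,\ 2d\|w\|_S^2\}}{(1-\sigma^2)(1-\lambda^2)} .
\end{equation}
As $\|\unit_k\|_L^2=L_{k,k}$, $\|\unit_k\|_S^2\le s_k$, and
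$1-\sigma^2=\beta(2-\beta)$, this is the first bound of statement~(1). For
$\beta=\bopt$ we have
\begin{equation}\label{eq:opt}
\beta(2-\beta)=4\omega/(1+\omega)^2\ge\omega,
\end{equation}
so the denominator is at least $\omega^3\ge(1-\lambda)^{3/2}$.

Statement~(2) follows from Theorem~\ref{thm:tail} with $w=\unit_k$ and
$a^2=8(c+1)\ln n$, and a union bound over $k$.
\end{proof}

This completes the proof of Result~I. For $\beta=1$ and $\rho=O(d)$ the theorem
gives the deviation $O(d\sqrt{\log n/(1-\lambda)})$. This is the FOS bound of
\cite[Theorem~4]{ABEK} without its factor $\sqrt{\log\smax}$. For lazy weights
and bounded speeds, the lemma also improves the exponent $3/4$.

\begin{observation}\label{obs:lazy}
If $L_{i,i}\le1/2$ for all $i$, then
$\Upsilon^2\le2\smax/(\amin\beta(2-\beta))$. In particular, for
$\alpha_{i,j}=1/(2\max(d_i,d_j))$ and $\beta=\bopt$ the deviation in any given
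round is w.h.p.\ $O(d\sqrt{\smax\log n}/(1-\lambda)^{1/4})$.
\end{observation}

\begin{proof}
We have $f^{\top}Lf\le2\sum_iL_{i,i}f(i)^2\le f^{\top}Sf$, so all $\mu_a$ are
nonnegative. Then $1-\mu_a\le1-\mu_a^2$, which gives
$\|f\|_L^2\le\|f\|_S^2-\|Pf\|_S^2$. Lemma~\ref{lem:potential} for $\|\cdot\|_S$
and \eqref{eq:edges} prove the first claim. The second follows from
$\amin=1/(2d)$, \eqref{eq:opt}, and Theorem~\ref{thm:main}(2).
\end{proof}

For $\beta=1$ the first claim is Shiraga's bound \cite[Theorem~1.5]{Shi18}.

\section{Unrestricted Weights for SOS}\label{sec:weights}

The proof of \eqref{eq:old1} in \cite{ABEK} does not refer to the size of the
weights. However, it bounds the Euclidean norm of a row of $Q(t)$ by the largest
eigenvalue of $Q(t)$. This is valid for equal speeds, where $M$ is symmetric,
but not in general. We show that for arbitrary weights the factor
$\sqrt{\smax}$ given by Theorem~\ref{thm:main} cannot be improved.

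\begin{theorem}\label{thm:lower}
There is a constant $c_0>0$ with the following property. For every integer
$m\ge2$ there are a network with $n=2m$, $d\le3$, $\smax=m$, and
$L_{i,i}\le1$ for all $i$, an initial load, and a round $T$ such that for
$\beta=\bopt$
\[
\Pr\bigl[\,\|z(T)\|_\infty\ge c_0\sqrt m/(1-\lambda)^{3/4}\bigr]\ge c_0 .
\]
Moreover, $\Upsilon\ge c_0\sqrt m/(1-\lambda)^{3/4}$.
\end{theorem}

For large $m$ this contradicts both \eqref{eq:old1} and \eqref{eq:old2}.

\begin{proof}
Take a ladder, consisting of two paths $1,\dots,m$ and $1',\dots,m'$ and the
rungs $\{i,i'\}$. Nodes $1$ and $1'$ have speed $m$, and all others have speed
$1$. Path edges have weight $1/4$, and the rung $\{i,i'\}$ has weight
$\varepsilon s_i$. Initially node $i$ holds $s_i/(4\varepsilon)$ tokens and node
$i'$ holds none. Let $T=\lfloor\delta/\sqrt\varepsilon\rfloor$, where $\delta>0$
is a small absolute constant chosen below. We fix $m$ and let
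$\varepsilon\to0$ with $1/(4\varepsilon)$ an integer. Implicit constants are
absolute unless they carry the subscript $m$.

\emph{The slow eigenvector.}
Let $P_0$ be the matrix $P$ of a single path. It does not depend on
$\varepsilon$, and its eigenvalues are nonnegative by the proof of
Observation~\ref{obs:lazy}. On vectors that are even under exchanging the two
paths, $P$ acts as $P_0$, and on odd vectors it acts as $P_0-2\varepsilon I$. So
for small $\varepsilon$ we have $\lambda=1-2\varepsilon$, with the eigenvector
$g$ given by $g(i)=1$ and $g(i')=-1$. All eigenvalues other than $1$ and
$\lambda$ have modulus at most some $\lambda'<1$ that depends only on $m$. Note
that $\omega=\Theta(\sqrt\varepsilon)$ and $1-\sigma\le4\sqrt\varepsilon$.

Write $\unit_1=b(\one+g)+h$, where $b=m/(4m-2)\ge1/4$ and $h$ lies in the span
of the remaining eigenvectors. Since $\one^{\top}z(T)=0$,
\begin{equation}\label{eq:split}
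z_1(T)=bW+h^{\top}z(T),\qquad W=g^{\top}z(T).
\end{equation}
By \eqref{eq:ups} and \eqref{eq:opt}, both $\Upsilon^2$ and $\Upsilon(g)^2$ are
$O(m\varepsilon^{-3/2})$. For $w=h$ the derivation of \eqref{eq:ups} holds with
$\lambda'$ in place of $\lambda$, so $\Upsilon(h)^2=O_m(\varepsilon^{-1/2})$. By
Theorem~\ref{thm:tail}, $|h^{\top}z(T)|\le\varepsilon^{-1/2}$ with probability
tending to $1$.

As $\beta\lambda=2\sqrt\sigma$, the sequence \eqref{eq:u} for $w=g$ is
$u_t=(t+1)\sigma^{t/2}g$. Likewise, using $MS=SP$ and
$\lambda=(1+\omega)\sqrt\sigma$, the continuous loads are
\[
x(t)=S(\one+q_tg)/(8\varepsilon),\qquad q_t=(1+\omega t)\sigma^{t/2}.
\]
For $t\le T$ both $\sigma^{t/2}$ and $q_t$ are $1\pm O(\delta)$.

\emph{The noise on the rungs.}
Let $\mathcal E_t$ be the event that $\|z(\tau)\|_\infty\le\delta/\varepsilon$
for all $\tau\le t$. It is determined before the rounding in round $t$. By
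Theorem~\ref{thm:tail}, $\mathcal E_T$ fails with probability at most
$2n(T+1)\exp(-\Omega(\delta^2\varepsilon^{-1/2}/m))$, which tends to $0$.

Let $1\le t\le T$ and $2\le i\le m$, and suppose that $\mathcal E_t$ holds. Then
$\varepsilon(X_i(\tau)-X_{i'}(\tau))=1/4\pm O(\delta)$ for all $\tau\le t$.
Rounding changes a flow by at most $3$. So for small $\delta$ the value
$|Y_{i,i'}|$ grows by at most $4$ per round, and $|Y_{i,i'}(t-1)|\le4t$.
Therefore
\begin{align*}
&\hat Y_{i,i'}(t)-Y_{i,i'}(t-1)\\
&\quad=\beta\varepsilon\bigl(X_i(t)-X_{i'}(t)\bigr)-(1-\sigma)Y_{i,i'}(t-1)\\
&\quad=1/2\pm O(\delta).
\end{align*}
Fix $\delta$ so small that this lies in $[1/4,3/4]$ and $\sigma^{T/2}\ge1/2$.
Since $Y_{i,i'}(t-1)$ is an integer, the fractional part $p$ of
$|\hat Y_{i,i'}(t)|$ lies in $[1/4,3/4]$. Given the earlier rounds, the number
of excess tokens crossing this rung is binomial with mean $p$, so its variance
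is at least $p(1-p)\ge3/16$. Different rungs have different senders, so these
numbers are conditionally independent. By \eqref{eq:noise}, the conditional
variance of $g^{\top}\xi(t)$ is at least $3(m-1)/4$ on $\mathcal E_t$.

\emph{The deviation.}
The summands in Lemma~\ref{lem:error} are martingale differences, hence
orthogonal. Thus
\[
\Ex W^2\ge\Pr[\mathcal E_T]\,\frac{3(m-1)}4\sum_{t=1}^{T-1}\frac{(T-t)^2}4
=\Omega(m\varepsilon^{-3/2}).
\]
Integrating the tail bound of Theorem~\ref{thm:tail} gives
$\Ex W^4=O(\Upsilon(g)^4)=O(m^2\varepsilon^{-3})$. The Paley--Zygmund inequality
now yields
\[
\Pr\bigl[W^2\ge\tfrac12\Ex W^2\bigr]\ge\frac{(\Ex W^2)^2}{4\Ex W^4}=\Omega(1).
\]
By \eqref{eq:split}, for small $\varepsilon$ we have
$|z_1(T)|=\Omega(\sqrt m\,\varepsilon^{-3/4})$ with probability $\Omega(1)$.
Since $1-\lambda=2\varepsilon$, this is the first claim. The second follows by
comparing it with Theorem~\ref{thm:tail} for $w=\unit_1$ and a large constant
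$a$.
\end{proof}

\section{Conclusion}

For standard weights or bounded speeds, the deviation bound for randomized SOS
follows from a linear recurrence, Azuma's inequality, and one telescoping
identity, and it holds without the factor $\log\smax$. When both weights and
speeds are arbitrary, a factor $\sqrt{\smax}$ is sufficient and, in the worst
case, necessary. We have not treated the results of \cite{ABEK} on arbitrary
rounding and on negative load. It would be interesting to know whether the same
potential sharpens them.

\end{document}
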